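# Average-Reward Restart Control by TD Learning of the Gittins Index

Claude

*Autonomous unpublished manuscript*

## Abstract

Average-reward temporal-difference (TD) learning converges with arbitrary linear features when the policy is fixed. Once there is a decision to make, Q-learning can diverge, even if the only decision is when to restart the system. We give a TD algorithm for restart and replacement problems that converges for every choice of linearly independent features. It learns the Gittins index instead of a value function, from one trajectory, with linear work per transition. The last iterate approaches a unique fixed point at the rate of linear regression, with no horizon factor in the number of runs. The policy at the fixed point has an approximation guarantee that no linear threshold rule can improve in the worst case, even by a constant factor. The same algorithm gives near-optimal policies for discounted Markovian bandits with large state spaces. The proofs rest on a nonlinear, pathwise form of gradient splitting, which controls both the error in the index and the regret of the induced decisions.

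## 1 Introduction

Many long-run control problems ask when to abandon a process and begin again. Examples include replacing equipment [1, 2] and restarting a randomized search [3]. The objective is reward per unit time, and the state of the process is often too large for a table.

For evaluating a fixed policy, the theory with linear features is mature. After the asymptotic analysis in [4] and finite-sample bounds such as [5], Tian, Chen, Paschalidis and Olshevsky [6] obtained last-iterate convergence to a unique point. Their bound covers tabular and linear representations, has no explicit dimension factor, and is quadratic in the inverse condition number. They remove the unknown gain from the Bellman equation and then apply gradient splitting [7], which ties the TD direction to a Dirichlet form [8]. We ask whether a method that *optimizes* the average reward can have the same properties.

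The guarantees for average-reward Q-learning in [9–12] are tabular. Policy optimization with a linear critic [13, 14] needs features that fit the value function of each policy encountered. The classical control problem that tolerates arbitrary features is discounted optimal stopping. This was shown by Tsitsiklis and Van Roy [15] and developed in [16–18]. A restart problem is a stopping problem whose running cost is the unknown optimal gain, and this feedback destroys the contraction used in [15]. Section 5.1 gives a two-state example. One can instead freeze the gain at each point of a grid, but this needs a separate learner for each point and inherits the horizon factors of [15, 16].

We remove the gain by changing the unknown to the Gittins index [19], which depends on neither the gain nor the restart cost. Earlier index-learning methods go through a family of Q-functions. Their guarantees either are tabular [20, 21] or keep a separate index estimate for each state [22]. We approximate the index itself.

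Our starting equation is a one-step form of a known representation by running minima. That representation appears in Weber's prevailing-charge argument [23] and in the work of Bank, El Karoui and Föllmer [24, 25]. To our knowledge, the strong monotonicity of this equation, its relation to regret, and the resulting algorithm are new.

| Reference | Problem | Features | Transitions for squared parameter error $\epsilon$ |
|---|---|---|---|
| [6] | average-reward evaluation | arbitrary | $\tilde O(\tau_{\rm mix}\,\eta^{-2}\epsilon^{-1})$ |
| [15, 16] | discounted stopping | arbitrary | $\tilde O(\tau_{\rm mix}H^2\sigma^{-2}\epsilon^{-1})$ |
| [9–12] | average-reward control | tabular | depends on the number of states |
| [20, 21] | Gittins index | tabular | asymptotic |
| **This paper** | **average-reward restart, Gittins index** | **arbitrary** | $O(H\sigma^{-2}\epsilon^{-1})$ |

*Table 1. Here $\sigma$ is the least eigenvalue of the feature second-moment matrix, $H$ is the horizon, $\tau_{\rm mix}$ is a mixing time, and $\eta$ is the condition number of [6]. Reward and parameter norms are suppressed. The rows estimate different objects, so their errors are on different scales.*

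The algorithm has the following properties.

- **Unique limit.** The iterates converge almost surely to a deterministic point. No realizability, Bellman completeness, projection or variance reduction is needed.
- **Regression rate.** The last-iterate mean squared error after $K$ runs is of order $\sigma^{-2}/K$. The run length enters only through its normalized second moment.
- **Sharp control guarantee.** The loss in average reward is bounded by the error in approximating one function, the index. The constant in this bound is optimal.
- **Condition-number-free version.** A constant stepsize gives a policy guarantee that involves neither $\sigma$ nor the dimension.
- **Many chains.** Learning each arm separately controls a Markovian bandit whose joint state space is exponentially large.

The results concern restart problems and bandits, not general Markov decision processes. The data are collected by running the system to failure.

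## 2 Preliminaries

### 2.1 Restart Problems

There is a finite state space $S$, an additional failure state $\dagger$, and two actions.

- *Continue* is available in $S$. It yields a reward $r_t$ with $|r_t|\le r_{\max}$ and a next state $s_{t+1}\in S\cup\{\dagger\}$. The joint law of these two depends only on $s_t$. We write $R(s)=\mathbb E[r_t\mid s_t=s]$.
- *Restart* is available everywhere and is compulsory at $\dagger$. It takes one step, costs $c\ge0$, and draws the next state from a distribution $\nu$ on $S$.

State-dependent restart costs $c(s)\ge 0$, including a failure penalty, reduce to this case. Replace $r_t$ by $r_t+c(s_t)-c(s_{t+1})$ and $c$ by $\sum_s\nu(s)c(s)$.

**Assumption 2.1.** If the agent always continues, then $\dagger$ is reached almost surely from every state, and every state of $S$ can be reached from $\nu$.

A *run* starts from $s_0\sim\nu$ and continues until the failure time $L=\min\{t:s_t=\dagger\}$. We write $\mathbb E$ for expectation over a run, and $\mathbb E_s$ when $s_0=s$.

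### 2.2 The Long-Term Average Reward

A *stopping rule* is a stopping time $0\le\tau\le L$ for the filtration $\mathcal F_t$ generated by $(s_0,r_0,\dots,s_t)$. Restarting at $\tau$ in every cycle earns the average reward

$$
g(\tau)=\frac{\mathbb E\sum_{t<\tau}r_t-c}{1+\mathbb E\tau}.
$$

A finite decision process has an optimal deterministic stationary policy [26]. Hence the optimal average reward is $g^*=\max_\tau g(\tau)$. Fix a maximizer $\tau^*$.

For a charge $\lambda\in\mathbb R$ per step, let $J_\lambda(\tau)=\mathbb E\sum_{t<\tau}(r_t-\lambda)$ and $J^*_\lambda=\max_\tau J_\lambda(\tau)$. The standard link between replacement and stopping [1] is

$$
J_\lambda(\tau)-c-\lambda=(g(\tau)-\lambda)(1+\mathbb E\tau).\tag{1}
$$

The *Gittins index* is the best reward rate available from a state:

$$
G(s)=\sup_{1\le\tau\le L}\frac{\mathbb E_s\sum_{t<\tau}r_t}{\mathbb E_s\tau}.
$$

Any score $x:S\to\mathbb R$ defines threshold rules. Let $\tau^x_\lambda$ be the first $t<L$ with $x(s_t)\le\lambda$, or $L$ if there is none. Write $g[x]=\max_\lambda g(\tau_\lambda^x)$ for the gain of the best threshold.

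### 2.3 Sampling and Norms

We observe one trajectory of the policy that restarts only at failure. It consists of independent runs. Put

$$
\ell=\mathbb EL,\qquad H=\max_s\mathbb E_sL,\qquad \kappa=\frac{\mathbb EL^2}{\ell^2},\qquad C_*=\frac{\ell}{1+\mathbb E\tau^*}.
$$

We have $\kappa=1$ for runs of fixed length and $\kappa\le2$ for geometric lengths. In general $\kappa\ell\le2H$, because $L^2\le2\sum_{t<L}(L-t)$.

Let $\mu(s)=\ell^{-1}\mathbb E\sum_{t<L}\mathbf 1\{s_t=s\}>0$ and $D=\operatorname{diag}(\mu)$. We use the inner product $\langle x,y\rangle_D=x^\top Dy$ and its norm $\|\cdot\|_D$. Unmarked norms are Euclidean.

The constant $C_*$ measures coverage: the optimal policy continues from $s$ with long-run frequency at most $C_*\mu(s)$.

We judge a score by its regret integrated over all charges:

$$
\mathcal L(x)=\frac1\ell\int_{\mathbb R}\big(J^*_\lambda-J_\lambda(\tau^x_\lambda)\big)\,d\lambda\ \ge0.\tag{2}
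$$

### 2.4 Linear Function Approximation

The matrix $\Phi\in\mathbb R^{|S|\times d}$ has independent columns and rows $\phi(s)^\top$ with $\|\phi(s)\|\le1$. Define

$$
\sigma=\lambda_{\min}(\Phi^\top D\Phi)\in(0,1],\qquad \varepsilon(\theta)=\|\Phi\theta-G\|_D,\qquad M(\theta)=r_{\max}+3\|\theta\|.
$$

The tabular case is $\Phi=I$.

## 3 Algorithms

### 3.1 Index TD: Motivation and Derivation

Along a run, identify a score $x$ with the sequence $x_t=x(s_t)$, $0\le t<L$. Denote its running minima by

$$
x_{ij}=\min_{i\le t\le j}x_t .
$$

Sums over time indices are restricted to $\{0,\dots,L-1\}$.

The running-minimum representation [23–25] expresses the value of every stopping problem through the index:

$$
J^*_\lambda=\mathbb E\sum_j(G_{0j}-\lambda)_+.\tag{3}
$$

At the charge $\lambda=G(s)$, an agent in state $s$ is indifferent between stopping and taking one more step. Applying (3) from the next state suggests

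$$
0=R(s)-G(s)+\mathbb E_s\sum_{j\ge1}(G_{1j}-G(s))_+ .
$$

Neither the gain nor a value function appears here. We therefore define the *implied reward* of a sequence, and its mean:

$$
\rho_i(x)=x_i-\sum_{j>i}(x_{i+1,j}-x_i)_+=\sum_{j\ge i}x_{ij}-\sum_{j>i}x_{i+1,j},\qquad (\mathcal Ax)(s)=\mathbb E_s\,\rho_0(x).\tag{4}
$$

The operator $\mathcal A$ is nonlinear. Projecting the equation $\mathcal Ax=R$ onto the features gives

$$
\Phi^\top D\,\big(\mathcal A(\Phi\theta)-R\big)=0.\tag{5}
$$

**Lemma 3.1.** *The index $G$ is the unique solution of $\mathcal Ax=R$. Formula (3) holds, and its maximum is attained by $\tau^G_\lambda$. Equation (5) has a unique solution $\theta^*$.*

Appendix A gives a self-contained proof. **Index TD** makes one update per run:

$$
\theta_{k+1}=\theta_k+\frac{\alpha_k}{\ell}\sum_{t<L}\big(r_t-\rho_t(\Phi\theta_k)\big)\,\phi(s_t).\tag{6}
$$

The update costs $O(Ld)$. To see this, let $n_i$ be the first $j>i$ with $x_j\le x_i$, or $L$ if there is none. One pass with a stack finds all $n_i$. The sums $Y_i=\sum_{j\ge i}x_{ij}$ satisfy $Y_L=0$ and $Y_i=(n_i-i)x_i+Y_{n_i}$, and then $\rho_i=Y_i-Y_{i+1}$.

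### 3.2 Choosing the Threshold

Given a learned score $x$, take $K$ further runs. Let $\hat N(\lambda)$ and $\hat T(\lambda)$ be the sample means of $\sum_{t<\tau^x_\lambda}r_t$ and $\tau^x_\lambda$. Both are step functions, computed by sorting the observed running minima. For a confidence level $\delta\in(0,1)$, set

$$
\hat g=\max_\lambda\frac{\hat N(\lambda)-c-u}{1+\hat T(\lambda)},\qquad u=\frac{8r_{\max}\ell}{\delta}\sqrt{\frac\kappa K}.\tag{7}
$$

If $\hat g\ge-r_{\max}$, return the rule $\hat\tau=\tau^x_\lambda$ for a maximizing $\lambda$. Otherwise return $\hat\tau=L$. This is the only step that uses the constant $c$.

## 4 Main Results

Assumption 2.1 holds throughout.

### 4.1 Convergence Results

**Theorem 4.1 (Last iterate, decaying stepsize).** *Run (6) with*

$$
\alpha_k=\frac{16}{\sigma(k+k_0)},\qquad k_0=\frac{2304\,\kappa}{\sigma^2}.\tag{8}
$$

*Then $\theta_k\to\theta^*$ almost surely from every initial point. If $\theta_0=0$, then for all $K$,*

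$$
\mathbb E\|\theta_K-\theta^*\|^2\le\frac{256\,\kappa\,M(\theta^*)^2}{\sigma^2(K+k_0)}.
$$

Since $K$ runs contain $K\ell$ transitions on average and $\kappa\ell\le2H$, this gives the last row of Table 1.

The order $\sigma^{-2}/K$ is already necessary when $L=1$, where the problem is linear regression. For instance, take $d$ equally likely indicator features and rewards $\pm1$. Then $\sigma=1/d$, and estimating the $d$ means incurs squared error of order $d^2/K$ for $K\ge d^2$.

**Theorem 4.2 (Quality of the fixed point).** *Let $\varepsilon_2=\min_\theta\varepsilon(\theta)$ and $\varepsilon_\infty=\min_\theta\|\Phi\theta-G\|_\infty$. Then*

$$
\|\Phi\theta^*-G\|_D\le2\sqrt H\,\varepsilon_2,\qquad \mathcal L(\Phi\theta^*)\le\min\Big\{\tfrac12H\varepsilon_2^2,\ M(\theta^*)\,\varepsilon_\infty\Big\},
$$

*and*

$$
g^*-g[\Phi\theta^*]\le\sqrt{C_*H}\;\varepsilon_2.\tag{9}
$$

*The constant $1$ in (9) cannot be lowered, even if $g[\Phi\theta^*]$ is replaced by $\max_\theta g[\Phi\theta]$.*

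In terms of the bound (9), the TD fixed point therefore does as well in the worst case as exhaustive search over all linear threshold policies.

### 4.2 Control Results

**Theorem 4.3 (Finite-sample regret).** *Run (6) from $\theta_0=0$ for $K\ge1$ runs. Return $\hat\theta=\theta_I$, where $I\in\{0,\dots,K-1\}$ is drawn independently. The following bounds hold for every $\theta\in\mathbb R^d$.*

*(a) With the stepsizes (8) and $\Pr(I=k)\propto k+k_0-1$,*

$$
\mathbb E\,\mathcal L(\Phi\hat\theta)\le\frac54H\varepsilon(\theta)^2+\frac{32\,\kappa\,M(\theta)^2}{\sigma K}.
$$

*(b) With $\alpha_k=1/(6\sqrt{\kappa K})$ and $I$ uniform,*

$$
\mathbb E\,\mathcal L(\Phi\hat\theta)\le H\varepsilon(\theta)^2+M(\theta)^2\sqrt{\frac\kappa K}.
$$

**Theorem 4.4 (Average-reward control).** *Every score $x$ satisfies $g^*-g[x]\le\sqrt{2C_*\mathcal L(x)}$. With probability at least $1-\delta$, the rule of Section 3.2 satisfies*

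$$
g^*-g(\hat\tau)\le\sqrt{2C_*\mathcal L(x)}+\frac{16\,C_*r_{\max}}{\delta}\sqrt{\frac\kappa K}.
$$

**Sample Complexity.** Suppose $G$ lies in the span of the features, so that $G=\Phi\theta^*$. Write $M=M(\theta^*)$ and let $\epsilon\le M$. Combining Theorems 4.3 and 4.4 with Markov's inequality, we obtain an $\epsilon$-optimal policy at any fixed confidence level from

$$
O\!\left(\frac{\kappa M^2}{\epsilon^2}\Big(\frac{C_*}{\sigma}+C_*^2\Big)\right)\quad\text{or}\quad O\!\left(\frac{\kappa\,C_*^2M^4}{\epsilon^4}\right)
$$

runs, using (a) or (b) respectively. Neither bound has an explicit factor of $H$, $d$ or $|S|$. No value function has to be representable.

### 4.3 Results for Many Chains

Consider $N\ge2$ independent finite Markov reward chains, called arms. At each time one arm is played and advances, while the others stay fixed. Rewards are discounted by $\gamma\in(0,1)$, and $V^*$ is the optimal expected total reward.

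Cut the trajectory of each arm at an independent geometric time with $\Pr(L>t)=\gamma^t$, and discard unreachable states. This places the arm in the setting of Section 2, with $\ell=H=1/(1-\gamma)$ and $\kappa=1+\gamma$. Its index is the usual discounted Gittins index. Let $\mathcal L_a$ be the regret (2) for arm $a$.

**Theorem 4.5 (Markovian bandits).** *Given scores $x^1,\dots,x^N$ and $w>0$, draw $\xi_1,\dots,\xi_N$ once, independently and uniformly from $[0,w]$. Always play the arm whose current state maximizes $x^a+\xi_a$. The expected discounted reward $V$ of this policy satisfies*

$$
(1-\gamma)(V^*-V)\le2w+\frac1w\sum_{a=1}^N\mathcal L_a(x^a).
$$

Suppose the indices are linear in the features, and take the largest $M$ and smallest $\sigma$ over the arms. Then Theorem 4.3(a) with $w=\epsilon/4$ gives expected normalized loss $\epsilon$ from $O(NM^2/(\sigma\epsilon^2))$ runs per arm, uniformly in $\gamma$.

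### 4.4 Proof Idea

Gradient splitting for linear TD comes from the identity

$$
v(v-v')=\tfrac12(v^2-v'^2)+\tfrac12(v-v')^2.\tag{10}
$$

Along a trajectory, the first term telescopes and the second becomes a Dirichlet form. We apply (10) to differences of *running minima*. For two scores $x$ and $y$, put

$$
m_{ij}=x_{ij}-y_{ij},\qquad m_{j+1,j}=0,\qquad \Delta_{ij}=m_{ij}-m_{i+1,j},\qquad \mathcal E(x,y)=\frac1\ell\,\mathbb E\sum_{i\le j}\Delta_{ij}^2 .
$$

**Theorem 4.6 (Nonlinear gradient splitting).** *For all scores $x$ and $y$,*

$$
2\langle x-y,\mathcal Ax-\mathcal Ay\rangle_D\ \ge\ \mathcal E(x,y)\ \ge\ \max\Big\{\|x-y\|_D^2,\ \tfrac1H\|\mathcal Ax-\mathcal Ay\|_D^2\Big\}.\tag{11}
$$

*For $y=G$, the first inequality improves to*

$$
\langle x-G,\mathcal Ax-R\rangle_D\ \ge\ \tfrac12\mathcal E(x,G)+\mathcal L(x).\tag{12}
$$

By (11), $\mathcal A$ is strongly monotone with modulus $1/2$ for every chain. The nonlinearity leaves a remainder, but this remainder is nonnegative. Together with the boundary term from (10), it dominates the regret. This is why (6) controls $\mathcal L$, although $\mathcal L$ is not convex in general.

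A second telescoping sum controls the noise. A single implied reward can be of order $L$, but the sum of their absolute values over a whole run is also only of order $L$.

## 5 Examples

### 5.1 Q-Learning Fails with Two States

Normalize the action value of restarting to zero. The value $Q$ of continuing then satisfies

$$
Q(s)=R(s)-g+\mathbb E_sQ(s_1)_+,\qquad g=\sum_s\nu(s)Q(s)_+-c,
$$

with the convention $Q(\dagger)=0$. The direct analogue of [15] sets $Q=\Phi\theta$, computes $g$ from the second equation, and moves along $\sum_t\phi(s_t)\big(r_t-g+Q(s_{t+1})_+-Q(s_t)\big)$.

Consider a machine that is *new* for one step and earns $1$. It then becomes *worn*, earns $-1/2$ per step, and fails with probability $1/15$ per step. Take $c=1$ and the single feature $\phi=(1,-1/2)$. Then $g^*=0$, and both $Q$ and $G$ equal $\phi$.

The expected Q-learning direction over one run is

$$
\begin{cases}2(1-\theta)-\frac{15}{4}(1-\theta),&\theta\ge0,\\[2pt] \big(2+\frac32|\theta|\big)-\big(\frac{15}4-\frac14|\theta|\big),&\theta\le0.\end{cases}
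$$

In both cases this equals $\frac74(|\theta|-1)$, so the correct value $\theta=1$ is unstable. The mean dynamics diverge from any $\theta>1$. From any $\theta<1$ they converge to $-1$, whose greedy policy restarts forever and earns $-1$. Index TD uses the same feature and the same data, and converges to $\theta=1$ by Theorem 4.1.

### 5.2 The Bound (9) Is Sharp

Take states $A,B,C$ with rewards $1,0,1$. Let $c=0$, $\nu(A)=p$ and $\nu(B)=1-p$. State $A$ moves to $C$. Each of $B$ and $C$ fails with probability $1/n$ and otherwise stays put. The only feature is the indicator of $C$.

Here $G=(1,0,1)$, $H=n+1$ and $\varepsilon_2^2=p/\ell$. The optimal rule restarts at $B$ and continues at $A$ and $C$. Therefore

$$
g^*=\frac{p(n+1)}{1+p(n+1)}=C_*H\varepsilon_2^2 .
$$

Every linear threshold rule treats $A$ and $B$ alike. Restarting at both earns $0$, and continuing at both earns at most $p$. With $p=n^{-1/2}$,

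$$
\frac{g^*-\max_\theta g[\Phi\theta]}{\sqrt{C_*H}\,\varepsilon_2}\ge\frac{g^*-p}{\sqrt{g^*}}\longrightarrow1\qquad(n\to\infty).
$$

This proves the last claim of Theorem 4.2.

## 6 Conclusion

For restart problems, average-reward control admits the kind of guarantees known for average-reward evaluation: arbitrary features, a unique limit, and a last-iterate rate that is quadratic in the inverse condition number. The right unknown is the Gittins index, whose defining equation satisfies a gradient-splitting inequality with a horizon-free modulus.

Two questions remain open. One is whether the same guarantees hold when the learner restarts early while collecting data. The other is whether a similar inequality holds for useful classes of restless bandits.

## Appendix A. The Index Operator

Under Assumption 2.1, $L$ has finite moments of all orders, so all the sums below are integrable. The Markov property gives, on $\{t<L\}$,

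$$
\mathbb E[r_t\mid\mathcal F_t]=R(s_t),\qquad \mathbb E[\rho_t(x)\mid\mathcal F_t]=(\mathcal Ax)(s_t).\tag{13}
$$

### A.1 Pathwise Inequalities

**Lemma A.1.** *For all $x,y\in\mathbb R^L$,*

$$
\sum_i(x_i-y_i)\big(\rho_i(x)-\rho_i(y)\big)\ge\frac12\sum_{i\le j}\Delta_{ij}^2+\Lambda(x,y),
$$

*where*

$$
\Lambda(x,y)=\frac12\sum_jm_{0j}^2+\sum_{i<j}(x_{0i}-x_{0j})(y_{i+1,j}-y_{ij})\ \ge0.
$$

*Proof.* Both factors in the last sum are nonnegative, so $\Lambda\ge0$.

Let $v_i=x_i-y_i=m_{ii}$. By (4), $\rho_i(x)-\rho_i(y)=\sum_{j\ge i}\Delta_{ij}$. The left side of the claim therefore equals

$$
\sum_{i\le j}m_{ij}\Delta_{ij}+\sum_{i<j}(v_i-m_{ij})\Delta_{ij}.
$$

For fixed $j$, apply (10) with $v=m_{ij}$ and $v'=m_{i+1,j}$, and sum over $i\le j$. This shows that the first sum is $\frac12\sum_jm_{0j}^2+\frac12\sum_{i\le j}\Delta_{ij}^2$.

For the second sum, fix $i<j$ and write

$$
v_i-m_{ij}=(x_i-x_{ij})-(y_i-y_{ij}),\qquad \Delta_{ij}=(y_{i+1,j}-y_{ij})-(x_{i+1,j}-x_{ij}).
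$$

All four bracketed quantities are nonnegative. Since $x_{ij}=\min\{x_i,x_{i+1,j}\}$, we have $(x_i-x_{ij})(x_{i+1,j}-x_{ij})=0$, and likewise for $y$. Hence

$$
(v_i-m_{ij})\Delta_{ij}=(x_i-x_{ij})(y_{i+1,j}-y_{ij})+(y_i-y_{ij})(x_{i+1,j}-x_{ij}).
$$

Drop the second product. In the first, use $x_i-x_{ij}\ge(x_{0i}-x_{ij})_+=x_{0i}-x_{0j}$. ∎

For a deterministic run, the index is the one-sided maximal function of the rewards. The case $y=0$ of Lemma A.1 then recovers the classical Hardy–Littlewood inequality for square-summable sequences, with constant $2$.

**Lemma A.2.** *For all $x\in\mathbb R^L$, $\sum_i|\rho_i(x)|\le3L\max_i|x_i|$.*

*Proof.* We have $(x_{i+1,j}-x_i)_+=x_{i+1,j}-x_{ij}$. For fixed $j$, these terms sum over $i<j$ to $x_j-x_{0j}$. Thus $\sum_i|\rho_i(x)|\le\sum_j(|x_j|+x_j-x_{0j})$. ∎

### A.2 Proof of (11)

Take expectations in Lemma A.1 and use (13):

$$
\langle x-y,\mathcal Ax-\mathcal Ay\rangle_D\ge\tfrac12\mathcal E(x,y)+\ell^{-1}\mathbb E\Lambda(x,y).\tag{14}
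$$

This gives the first inequality in (11). Keeping only the terms $\Delta_{jj}=x_j-y_j$ gives $\mathcal E(x,y)\ge\|x-y\|_D^2$.

Next, the Cauchy–Schwarz inequality gives

$$
\big((\mathcal Ax-\mathcal Ay)(s)\big)^2=\Big(\mathbb E_s\sum_j\Delta_{0j}\Big)^2\le H\,\mathbb E_s\sum_j\Delta_{0j}^2.
$$

By the Markov property, $\sum_s\mu(s)\,\mathbb E_s\sum_j\Delta_{0j}^2=\mathcal E(x,y)$. Averaging over $\mu$ completes the proof. ∎

### A.3 Proof of Lemma 3.1

**Step 1: existence and uniqueness.** Let $\mathcal Tx=x-\frac1{2H}(\mathcal Ax-R)$. By (11),

$$
\|\mathcal Tx-\mathcal Ty\|_D^2\le\|x-y\|_D^2-\frac1{2H}\langle x-y,\mathcal Ax-\mathcal Ay\rangle_D\le\Big(1-\frac1{4H}\Big)\|x-y\|_D^2.
$$

So $\mathcal Ay=R$ has a unique solution $y$. Let $\Pi_D$ be the $D$-orthogonal projection onto the span of $\Phi$. Then $\Pi_D\mathcal T$ is also a contraction, and its fixed points are exactly the vectors $\Phi\theta$ satisfying (5). Hence $\theta^*$ exists and is unique.

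**Step 2: optimal stopping.** Telescoping (4) gives, for $0\le n\le L$,

$$
\sum_{t<n}\big(y_{0t}-\rho_t(y)\big)=\sum_{j\ge n}(y_{nj}-y_{0j})\ge0.\tag{15}
$$

The right side vanishes if $n=L$ or $y_n=y_{0n}$. In particular it vanishes at $n=\tau^y_\lambda$. Also, $t<\tau^y_\lambda$ exactly when $y_{0t}>\lambda$. Therefore

$$
\sum_{t<n}(\rho_t(y)-\lambda)\le\sum_j(y_{0j}-\lambda)_+,
$$

with equality at $n=\tau^y_\lambda$.

For a stopping rule $\tau$, the event $\{t<\tau\}$ lies in $\mathcal F_t$. So (13) and $\mathcal Ay=R$ give

$$
\mathbb E\sum_{t<\tau}r_t=\mathbb E\sum_{t<\tau}\rho_t(y).\tag{16}
$$

It follows that $J_\lambda^*=\mathbb E\sum_j(y_{0j}-\lambda)_+$, and that $\tau^y_\lambda$ attains this value.

**Step 3: identification.** Step 2 also applies from a fixed initial state $s$. It shows that the optimal stopping value from $s$ is positive exactly when $y(s)>\lambda$. By the definition of the index, that value is positive exactly when $G(s)>\lambda$. Hence $y=G$. ∎

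### A.4 Proof of (12)

Take $y=G$, and define

$$
h(\lambda)=\mathbb E\sum_{t<\tau^x_\lambda}(G_{0t}-r_t).
$$

By (3),

$$
J^*_\lambda-J_\lambda(\tau^x_\lambda)=\mathbb E\sum_j\Big[(G_{0j}-\lambda)_+-(G_{0j}-\lambda)\mathbf 1\{x_{0j}>\lambda\}\Big]+h(\lambda).
$$

The bracket equals $|G_{0j}-\lambda|$ for $\lambda$ between $G_{0j}$ and $x_{0j}$, and vanishes outside this interval. Its integral over $\lambda$ is $\frac12m_{0j}^2$.

Write $n=\tau^x_\lambda$. By (15) and (16),

$$
h(\lambda)=\mathbb E\sum_{j\ge n}(G_{nj}-G_{0j})=\mathbb E\sum_{i<j}\mathbf 1\{i<n\le j\}\,(G_{i+1,j}-G_{ij})\ge0.
$$

The condition $i<n\le j$ is equivalent to $x_{0j}\le\lambda<x_{0i}$. Integrating over $\lambda$ yields

$$
\ell\,\mathcal L(x)=\frac12\mathbb E\sum_jm_{0j}^2+\int h(\lambda)\,d\lambda=\mathbb E\Lambda(x,G).\tag{17}
$$

Substituting (17) into (14) proves (12) and completes the proof of Theorem 4.6. ∎

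## Appendix B. Analysis of Index TD

Fix $\theta\in\mathbb R^d$, and write $\varepsilon=\varepsilon(\theta)$ and $M=M(\theta)$. For any score $x$, (11), (12) and the Cauchy–Schwarz inequality give

$$
\langle x-\Phi\theta,\mathcal Ax-R\rangle_D\ge\mathcal L(x)+\tfrac12\mathcal E(x,G)-\varepsilon\sqrt{H\mathcal E(x,G)}.\tag{18}
$$

By (13), the sum in (6) has conditional mean $\ell\,\Phi^\top D(R-\mathcal A(\Phi\theta_k))$. By Lemma A.2, its norm is at most

$$
L(r_{\max}+3\|\theta_k\|)\le L(M+3\|\theta_k-\theta\|).
$$

Set $B_k=\langle\Phi(\theta_k-\theta),\mathcal A(\Phi\theta_k)-R\rangle_D$, and let $\mathbb E_k$ condition on the first $k$ runs. Expanding the square gives

$$
\mathbb E_k\|\theta_{k+1}-\theta\|^2\le(1+18\kappa\alpha_k^2)\|\theta_k-\theta\|^2-2\alpha_kB_k+2\kappa\alpha_k^2M^2.\tag{19}
$$

Write $e_k=\mathbb E\|\theta_k-\theta\|^2$ and $n=k+k_0$. If $\theta_0=0$, then $e_0\le M^2/9$. Under (8),

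$$
18\kappa\alpha_k^2\le\frac{\sigma\alpha_k}{8}=\frac2n,\qquad 2\kappa\alpha_k^2M^2=\frac{2Z}{n^2},\qquad\text{where } Z=\frac{256\kappa M^2}{\sigma^2}=\frac{k_0M^2}{9}.
$$

### B.1 Proof of Theorem 4.1

Take $\theta=\theta^*$. By (5) and (11),

$$
B_k=\langle\Phi(\theta_k-\theta^*),\mathcal A(\Phi\theta_k)-\mathcal A(\Phi\theta^*)\rangle_D\ge\frac\sigma2\|\theta_k-\theta^*\|^2.
$$

So (19) becomes

$$
\mathbb E_k\|\theta_{k+1}-\theta^*\|^2\le\Big(1-\frac{14}n\Big)\|\theta_k-\theta^*\|^2+\frac{2Z}{n^2}.
$$

Let $Z'=\max\{Z,k_0e_0\}$, which equals $Z$ when $\theta_0=0$. If $e_k\le Z'/n$, then

$$
e_{k+1}\le \frac{Z'(n-12)}{n^2}\le \frac{Z'}{n+1}.
$$

Induction proves the rate.

The process $\|\theta_k-\theta^*\|^2+\sum_{i\ge k}2Z/(i+k_0)^2$ is a nonnegative supermartingale whose mean tends to zero. It therefore converges to zero almost surely. ∎

### B.2 Proof of Theorem 4.3

Write $\mathcal L_k=\mathcal L(\Phi\theta_k)$ and $\mathcal E_k=\mathcal E(\Phi\theta_k,G)$.

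**Part (a).** We use the weighted averaging of [27]. We have $\varepsilon\sqrt{H\mathcal E_k}\le\frac14\mathcal E_k+H\varepsilon^2$, and

$$
\mathcal E_k\ge\|\Phi\theta_k-G\|_D^2\ge\frac\sigma2\|\theta_k-\theta\|^2-\varepsilon^2.
$$

Since $H\ge1$, (18) gives $B_k\ge\mathcal L_k+\frac\sigma8\|\theta_k-\theta\|^2-\frac54H\varepsilon^2$. Insert this in (19), take expectations, and multiply by $n(n-1)$:

$$
n(n-1)e_{k+1}\le(n-1)(n-2)e_k-\frac{32(n-1)}\sigma\Big(\mathbb E\mathcal L_k-\frac54H\varepsilon^2\Big)+2Z.
$$

Summing over $k<K$ gives

$$
\frac{32}\sigma\sum_{k<K}(k+k_0-1)\Big(\mathbb E\mathcal L_k-\frac54H\varepsilon^2\Big)\le k_0Z+2KZ\le2Z(K+k_0).
$$

The weights sum to at least $K(K+k_0)/2$, because $k_0\ge3$. Hence the weighted mean of $\mathbb E\mathcal L_k-\frac54H\varepsilon^2$ is at most $\sigma Z/(8K)=32\kappa M^2/(\sigma K)$.

**Part (b).** By (18), $B_k\ge\mathcal L_k-\frac12H\varepsilon^2$. Let $\alpha$ be the constant stepsize and $q=1+18\kappa\alpha^2=1+1/(2K)$. Then (19) gives

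$$
e_{k+1}\le qe_k-2\alpha\,\mathbb E\mathcal L_k+\alpha H\varepsilon^2+2\kappa\alpha^2M^2.
$$

Divide by $q^{k+1}$ and sum over $k<K$. Since $\frac12\le q^{-k-1}\le1$ and $\mathcal L_k\ge0$,

$$
\frac1K\sum_{k<K}\mathbb E\mathcal L_k\le H\varepsilon^2+\frac{M^2}{9\alpha K}+2\kappa\alpha M^2=H\varepsilon^2+M^2\sqrt{\frac\kappa K}.\qquad∎
$$

## Appendix C. From Regret to Average Reward

### C.1 Proof of Theorem 4.4

**Step 1: a comparison.** Suppose $g'\le g^*$, $b\ge0$, and

$$
J_\lambda(\tau^x_\lambda)-c-\lambda\le b\quad\text{for all }\lambda\in[g',g^*].
$$

Apply (1) to $\tau^*$. For these $\lambda$, the integrand in (2) is then at least $(g^*-\lambda)\ell/C_*-b$. The integrand is nonnegative everywhere, so

$$
\mathcal L(x)\ge\frac1{2C_*}\Big(g^*-g'-\frac{C_*b}\ell\Big)_+^2,\qquad\text{and hence}\qquad g^*-g'\le\sqrt{2C_*\mathcal L(x)}+\frac{C_*b}{\ell}.\tag{20}
$$

By (1), the hypothesis holds with $g'=g[x]$ and $b=0$. This proves the first claim.

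**Step 2: uniform deviations.** For run $k$, let $Z_k(\lambda)=\sum_{t<\tau_{k,\lambda}}b_{kt}$. Here $\tau_{k,\lambda}$ is the threshold time, and $b_{kt}$ is either $r_{kt}/r_{\max}$ throughout or $1$ throughout. Let $X(\lambda)=\sum_k\zeta_kZ_k(\lambda)$, with independent standard Gaussians $\zeta_k$. Symmetrization and comparison of signs with Gaussians [28] give

$$
\mathbb E\sup_\lambda\Big|\sum_k\big(Z_k(\lambda)-\mathbb EZ_k(\lambda)\big)\Big|\le\sqrt{2\pi}\;\mathbb E\sup_\lambda|X(\lambda)|.
$$

Condition on the runs, and put $a(\lambda)=\sum_kL_k\tau_{k,\lambda}\in[0,\sum_kL_k^2]$. Every $\tau_{k,\lambda}$ is nonincreasing in $\lambda$, so

$$
\operatorname{Var}\big(X(\lambda)-X(\lambda')\big)\le\sum_k(\tau_{k,\lambda}-\tau_{k,\lambda'})^2\le|a(\lambda)-a(\lambda')|.
$$

The Sudakov–Fernique inequality [28] states that a centered Gaussian process with smaller increment variances has a smaller expected supremum. Comparison with Brownian motion therefore bounds the conditional mean of $\sup X$ by $(\frac2\pi\sum_kL_k^2)^{1/2}$. The process $X$ is symmetric and vanishes for large $\lambda$, so $\mathbb E\sup|X|\le2\,\mathbb E\sup X$.

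It follows that the sample mean of the $Z_k$ has expected uniform deviation at most $4\ell\sqrt{\kappa/K}$. Let $N$ and $T$ be the means of $\hat N$ and $\hat T$. By Markov's inequality, with probability at least $1-\delta$,

$$
\sup_\lambda|\hat N-N|+r_{\max}\sup_\lambda|\hat T-T|\le u.\tag{21}
$$

**Step 3: the selected rule.** Assume (21), and let $g'=\max\{\hat g,-r_{\max}\}$. Since $c\ge0$, both $\hat g$ and $g^*$ are at most $r_{\max}$. We claim that $g^*-g(\hat\tau)\le(g^*-g')_+$.

If $\hat g\ge-r_{\max}$, then (7) and (21) give $N-c-\hat g(1+T)\ge0$ at the selected threshold. Thus $g(\hat\tau)\ge g'$.

Otherwise $\hat\tau=L$ and $g'=-r_{\max}$, and (1) gives

$$
(1+\ell)\big(g^*-g(L)\big)=\mathbb E\sum_{\tau^*\le t<L}(g^*-r_t)\le\ell\,(g^*+r_{\max})_+ .
$$

The claim follows in both cases.

If $g'>g^*$, we are done. If not, every $\lambda\in[g',g^*]$ satisfies $|\lambda|\le r_{\max}$ and $\lambda\ge\hat g$. So (21) and (7) give

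$$
J_\lambda(\tau^x_\lambda)-c-\lambda\le\hat N(\lambda)-c-\lambda\big(1+\hat T(\lambda)\big)+u\le2u.
$$

Apply (20) with $b=2u$. ∎

### C.2 Proof of Theorem 4.2

Put $x=\Phi\theta^*$ and $\mathcal E=\mathcal E(x,G)$. By (5), the left side of (18) vanishes for every $\theta$. Hence

$$
\mathcal L(x)+\tfrac12\mathcal E\le\varepsilon_2\sqrt{H\mathcal E}.
$$

Dropping $\mathcal L(x)$ gives $\|x-G\|_D^2\le\mathcal E\le4H\varepsilon_2^2$. Maximizing $\varepsilon_2\sqrt{H\mathcal E}-\frac12\mathcal E$ over $\mathcal E\geq0$ gives $\mathcal L(x)\le\frac12H\varepsilon_2^2$. Theorem 4.4 now yields (9).

Finally, (13) and Lemma A.2 give $\sum_s\mu(s)|(\mathcal Ax-R)(s)|\le M(\theta^*)$. By (12) and (5), for every $\theta$,

$$
\mathcal L(x)\le\langle\Phi\theta-G,\mathcal Ax-R\rangle_D\le M(\theta^*)\,\|\Phi\theta-G\|_\infty.
$$

Sharpness was proved in Section 5.2. ∎

## Appendix D. Proof of Theorem 4.5

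Generate the infinite trajectory of each arm in advance. Let $n(a,t)\in\{t,t+1,\dots,\infty\}$ be the time at which our policy plays position $t$ of arm $a$. Let $n^*(a,t)$ be the corresponding time for the Gittins index policy. For either schedule, the discount weights sum to $H=1/(1-\gamma)$.

We use the index theorem in the form given in [19, 23]: the Gittins policy is optimal, and

$$
V^*=\mathbb E\sum_{a,t}\gamma^{n^*(a,t)}G^a_{0t}.
$$

Put $z^a=x^a+\xi_a$, $m^a_t=x^a_{0t}-G^a_{0t}$ and $U=\mathbb E\sum_{a,t}\gamma^{n(a,t)}G^a_{0t}$. Almost surely, scores of different arms never tie.

**Step 1: the schedule.** Suppose $(a,t)$ is played while arm $b$ waits at position $i$. Choose $t'\le t$ with $z^a_{t'}=z^a_{0t}$. When $(a,t')$ was played, arm $b$ had a lower score at some position $i'\le i$. Hence $z^b_{0i}<z^a_{0t}$.

The policy therefore merges the nonincreasing sequences $(z^a_{0t})_t$ in nonincreasing order. This has two consequences. First, it maximizes $\sum_{a,t}\gamma^{n(a,t)}z^a_{0t}$ over all schedules. Second,

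$$
n(a,t)=t+N_a(z^a_{0t}),\qquad N_a(z)=\#\{(b,i):b\ne a,\ z^b_{0i}>z\}.\tag{22}
$$

**Step 2: bound on $V^*-U$.** Abbreviate $n=n(a,t)$ and $n^*=n^*(a,t)$. By the maximizing property,

$$
V^*-U\le\mathbb E\sum_{a,t}(\gamma^{n}-\gamma^{n^*})(m^a_t+\xi_a).
$$

The terms containing $\xi_a$ contribute at most $wH$. For the others, use $|m|\le\frac w2+\frac{m^2}{2w}$ and $|\gamma^n-\gamma^{n^*}|\le\min\{\gamma^t,\gamma^n+\gamma^{n^*}\}$. This gives

$$
V^*-U\le2wH+\frac1{2w}\sum_a\mathbb E\sum_t\gamma^t(m_t^a)^2.\tag{23}
$$

**Step 3: bound on $U-V$.** Fix an arm $a$. The function $N_a$ is independent of that arm and of $\xi_a$. It is nonincreasing and right-continuous, infinite for small $z$, and zero for large $z$. So $z\mapsto\mathbb E\gamma^{N_a(z)}$ is a distribution function.

Draw $\zeta$ from this distribution, independently of everything else. The variable $\lambda=\zeta-\xi_a$ is independent of arm $a$ and has a density bounded by $1/w$. By (22),

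$$
\mathbb E\sum_t\gamma^{n(a,t)}(G^a_{0t}-r^a_t)=\mathbb E\sum_t\gamma^t\,\mathbf 1\{x^a_{0t}>\lambda\}(G^a_{0t}-r^a_t)=\mathbb E\,h_a(\lambda)\le\frac1w\int h_a,
$$

where $h_a\ge0$ is the function of Appendix A.4 for arm $a$ with geometric failure. Summing over the arms gives $U-V\le w^{-1}\sum_a\int h_a$.

Add this to (23), and apply (17) with $\ell=H$. We obtain

$$
V^*-V\le2wH+\frac Hw\sum_a\mathcal L_a(x^a),
$$

which is the claim. ∎
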